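# Sharp Limits of Mean-Field Inference for Non-linear Beta Process Factor Analysis of Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational sparse auto-encoder fits a non-linear beta process model with $K$ Gaussian factors, each switched on independently with prior probability $\rho$. We determine how close its objective can come to the best log-likelihood on $D$-dimensional binary data, when encoder and decoder are factorized but their networks are unrestricted. For $1\le K\rho\le D^2$, we find the worst-case deficit up to a factor $1+o(1)$ and an additive $O(\log^2D)$. With fixed beta process parameters $a\ge b$, the deficit is $O(\log^2 D)$ for polynomial $K$, but equals $(3^{1/3}+o(1))(D\log2\cdot\log D)^{2/3}$ nats once $K\ge2^D$. The generative model itself can always fit the data within half a nat. If the gate probabilities stay bounded away from one, a lower bound of order $(D\log D)^{2/3}$ holds at every $K$. The lower bound extends to Poisson auto-encoders of any width.

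## 1. Introduction

Beta Process Factor Analysis (BPFA) explains each observation by a few factors from an unbounded dictionary (Paisley & Carin, 2009). Anonymous (n.d.) proposed a non-linear version, trained as a Variational Auto-Encoder (VAE) (Kingma & Welling, 2013). This *Variational Sparse Auto-Encoder* (VSAE) truncates the process at $K$ factors, integrates out the beta weights separately for each observation, and uses independent Bernoulli gates in the encoder. Its authors assert that this variational family contains the true posterior, and they raise the objective by changing the optimizer and corrupting the inputs. We ask how far any such improvement can go.

The question is difficult because the decoder is learned and can adapt to the encoder. For Gaussian VAEs, this adaptation can remove the gap entirely (Dai & Wipf, 2019). Mattei & Frellsen (2018) study the likelihood in the large-capacity limit, and Cremer et al. (2018) measure inference gaps empirically. The closest work is that of Shekhovtsov et al. (2022). They characterize exponential-family VAEs whose bound is exactly tight, and give an approximate version when all posterior probabilities are bounded below. Biroli et al. (2026) give an obstruction based on limited latent capacity, and Vafaii & Yates (2026) study a trade-off between sparsity and fidelity in Poisson VAEs. To our knowledge, no previous work determines even the order of the worst-case gap for a sparse VAE with unrestricted networks.

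We treat the gates as a communication channel. Our construction uses the ideas of fountain codes (Luby, 2002) and random membership tests (Bloom, 1970). A similar subset channel is analyzed by Gorle & Weissman (2026). Our lower bound combines the information-density method (Verdú & Han, 1994; Polyanskiy et al., 2010) with an inequality of Feige (2006). Second-order coding rates are known for the Poisson channel with fixed power constraints (Sakai et al., 2020). Here, however, the encoder chooses how many gates to open, and the information per gate is unrestricted.

We make four contributions, all for binary data: (*i*) we find the minimax deficit of the VSAE objective, including its leading constant, up to an additive $O(\log^2D)$; (*ii*) we prove a lower bound at every truncation level for gates that do not saturate; (*iii*) we transfer this bound to Poisson VAEs; (*iv*) we show that replacing the gates by their means can overstate the log-likelihood by almost the whole entropy of the data.

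## 2. Background

The latent code is $\mathbf y=\mathbf z\odot\mathbf v$, where $\mathbf z\sim\mathcal N(0,\mathbf I_K)$ and the gates $v_k\sim\mathrm{Ber}(\rho)$ are independent, with $0<\rho<1$. Write $P_\rho$ for the law of $\mathbf y$, and $\lambda=K\rho$ for the mean number of active factors. In the VSAE, $\rho=a/(a+b(K-1))$, so $1\le\lambda\le a/b$ when $a\ge b$.

A *decoder* is any measurable map from $\mathbf y$ to a product distribution $p(\cdot|\mathbf y)$ on $\{0,1\}^D$. A *VSAE encoder* assigns to each $\mathbf x$ a diagonal Gaussian $q(\mathbf z|\mathbf x)$ and independent gates $v_k\sim\mathrm{Ber}(\pi_k(\mathbf x))$. The objective is

$$\mathcal L(\mathbf x)=\mathbb E_q\log p(\mathbf x|\mathbf y)-D_{KL}(q(\mathbf z|\mathbf x)\|p(\mathbf z))-D_{KL}(q(\mathbf v|\mathbf x)\|p(\mathbf v)).\tag{1}$$

Our lower bounds hold for a larger family. A *product encoder* assigns to $\mathbf x$ any product law $Q_{\mathbf x}$ on $\mathbb R^K$, with gate probabilities $\pi_k(\mathbf x)=Q_{\mathbf x}(y_k\ne0)$ and objective

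$$\mathcal L^+(\mathbf x)=\mathbb E_{Q_{\mathbf x}}\log p(\mathbf x|\mathbf y)-D_{KL}(Q_{\mathbf x}\|P_\rho).\tag{2}$$

This allows non-Gaussian slabs, as well as the paired factorization of Titsias & Lázaro-Gredilla (2011). A VSAE encoder induces a product encoder, and $\mathcal L\le\mathcal L^+$ by data processing.

Let the data have law $p_*$ and entropy $H(p_*)$. The *deficit* of an encoder and decoder is $-H(p_*)$ minus their expected objective. Let $\Delta(p_*)$ and $\Delta^+(p_*)$ be the infimal deficits under (1) and (2). Then $0\le\Delta^+\le\Delta$.

Up to half a nat, $\Delta(p_*)$ is the gap between the model's best log-likelihood and its best variational bound. Indeed, some gate is open with probability at least $1-e^{-\lambda}$, and a decoder can map the first nonzero coordinate to a sample from $p_*$. For $\lambda\ge1$, this gives an expected log-likelihood of at least $-H(p_*)-1/2$.

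Logarithms are natural. Asymptotic notation refers to $D\to\infty$, uniformly over the stated ranges of $K$, $\rho$ and $p_*$.

## 3. The Minimax Deficit

### 3.1. Main Result

Let $\kappa(m)=m\log(m/\lambda)-m+\lambda$, the divergence between Poisson laws of means $m$ and $\lambda$. For $h\ge0$, define

$$G(h)=\inf_{m>0,\ t\ge0}\left\{\kappa(m)+\frac{ht}{\sqrt m}+De^{-t^2/2}\right\}.\tag{3}$$

**Theorem 1** (Minimax Deficit). *Let $1\le\lambda\le D^2$ and $h=\min\{\log(1/\rho),\,D\log2\}$. Then*

$$\sup_{p_*}\Delta(p_*)=(1+o(1))\,G(h)+O(\log^2D),$$

*where the supremum is over distributions on $\{0,1\}^D$. The same formula holds for $\Delta^+$.*

All proofs are in the supplementary material, and Section 5 evaluates $G$. To interpret (3), suppose the encoder opens $m$ gates on average. The prior charges $\kappa(m)$ for this. Because the gates are independent, their number fluctuates by about $\sqrt m$. Protecting $h$ nats against a shortfall of $t$ standard deviations requires redundancy $ht/\sqrt m$. A larger shortfall has probability about $e^{-t^2/2}$ and costs a factorized decoder about $D$ nats.

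The encoder can avoid these fluctuations by opening a gate with certainty. That costs $\log(1/\rho)$, which is wasteful when the observation carries less information. This explains the definition of $h$.

The upper bound also adapts to the entropy of the data.

**Theorem 2** (Achievability). *For $1\le\lambda\le D^2$ and every $p_*$ on $\{0,1\}^D$,*

$$\Delta(p_*)\le(1+o(1))\,G\big(\min\{H(p_*),\log(1/\rho)\}\big)+O(\log^2D).$$

This bound can be approached by networks with one hidden layer, although we do not control their width.

### 3.2. Continuous Approximation

For back-propagation, Anonymous (n.d.) passes $\mathbf z\odot\boldsymbol\pi(\mathbf x)$ to the decoder in place of $\mathbf z\odot\mathbf v$, keeping both divergences in (1). Call this objective $\tilde{\mathcal L}$. Relaxed objectives of this kind need not be lower bounds (Maddison et al., 2017). Here the failure is almost as large as possible.

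**Proposition 3** (Mean Gating). *For every $K$, $\rho$ and $p_*$ on $\{0,1\}^D$, the supremum of $\mathbb E\tilde{\mathcal L}$ over VSAE encoders and decoders is at least $\log(1-\rho)$.*

No model has expected log-likelihood above $-H(p_*)$. With unrestricted networks, the relaxation therefore escapes Theorem 1 only by ceasing to bound the likelihood.

## 4. Unsaturated Gates

### 4.1. A Bound at Every Truncation Level

For moderate $K$, the construction in Theorem 2 opens one gate with certainty and stores the observation in a very narrow slab. Gates with bounded logits cannot do this, and the obstruction then appears at every $K$.

**Theorem 4** (Unsaturated Gates). *There are distributions $p_D$ on $\{0,1\}^D$ with the following property. Fix $\tau\in(0,1)$. For all $K,\rho$ with $1\le\lambda\le D^2$, every decoder, and every product encoder with $\pi_k(\mathbf x)\le\tau$ for all $k$ and $\mathbf x$,*

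$$-H(p_D)-\mathbb E\mathcal L^+\ \ge\ \big(\sqrt{1-\tau}-o(1)\big)\,G(D\log2)-O(\log^2D).$$

The slabs remain unrestricted, so even one open gate could carry the entire observation. The deficit is therefore not caused by a lack of latent capacity.

### 4.2. Connection to Poisson VAEs

A Poisson VAE has prior $\prod_i\mathrm{Pois}(r_i)$ and encoder $\prod_i\mathrm{Pois}(q_i(\mathbf x))$ (Vafaii et al., 2024). We pair it with a factorized Bernoulli decoder.

**Corollary 5** (Poisson Codes). *Every such VAE, of any finite width and with total prior rate $\lambda=\sum_ir_i\in[1,D^2]$, has deficit at least $(1-o(1))G(D\log2)-O(\log^2D)$ on $p_D$.*

Since $p_D$ does not depend on the prior, the rates $r_i$ may be learned.

## 5. Applications

We first evaluate (3) in two regimes.

**Proposition 6** (Explicit Rates).

*(i) If $\lambda\ge1$ is bounded and $h=D^{\alpha+o(1)}\le D$, with $0<\alpha\le1$ fixed, then $G(h)\sim(3\alpha(3-2\alpha))^{1/3}(h\log D)^{2/3}$.*

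*(ii) If $\lambda=D^\beta$, with $2/3<\beta<2$ fixed, then $G(D\log2)\sim D\log2\,\sqrt{(\log\lambda)/\lambda}$.*

### 5.1. Raising the Truncation Level

Fix $a\ge b$, so that $\log(1/\rho)=\log K+O(1)$. Theorem 1 gives the rates in Table 1. Approaching the nonparametric limit makes the worst-case deficit polynomially large.

*Table 1.* Worst-case deficit for fixed $a\ge b$.

| Truncation level | $\sup_{p_*}\Delta(p_*)$ |
|---|---|
| $K=D^{O(1)}$ | $O(\log^2D)$ |
| $\log K\sim D^\alpha$, $0<\alpha<1$ | $\sim(3\alpha(3-2\alpha))^{1/3}(\log K\cdot\log D)^{2/3}$ |
| $K\ge2^D$ | $\sim3^{1/3}(D\log2\cdot\log D)^{2/3}$ |

Under (2), the deficit equals the divergence from $p_*$ to the model, plus the average divergence from $Q_{\mathbf x}$ to the posterior. In the last two rows, any decoder that fits the hard data within $O(1)$ nats therefore has posteriors that are, on average, polynomially far from all product laws.

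### 5.2. Relaxing Sparsity

Suppose $G(D\log2)=D^{o(1)}$. A near-minimizer in (3) must have $t\ge1$, and hence $m\ge D^{2-o(1)}$. Since $\kappa(m)\ge m$ for $m\ge e^2\lambda$, this forces $\lambda\ge D^{2-o(1)}$.

Thus a subpolynomial worst-case deficit requires nearly $D^2$ active factors for $D$ bits of data. This applies to VSAEs with $\rho\le2^{-D}$, to unsaturated VSAEs of any width, and to Poisson VAEs. Conversely, $\lambda=D^2$ gives deficit $O(\log^2D)$ with unrestricted VSAE encoders.

### 5.3. Noisy Training

Training on a corrupted input $\tilde{\mathbf x}$ with target $\mathbf x$ averages (1) over the encoders $q(\cdot|\tilde{\mathbf x})$. For each $\mathbf x$, this average is at most the supremum over those encoders. Our lower bounds therefore hold for every input corruption scheme and every optimizer.

## 6. Conclusion and Future Work

We determined the worst-case cost of independent gates in non-linear BPFA on binary data, up to a factor $1+o(1)$ and an additive $O(\log^2D)$. The results are asymptotic and concern the prior used in the VSAE objective. They do not cover beta weights inferred jointly across observations, or real-valued data with learned decoder variances. Those cases remain open, as do the optimal dependence on $\tau$ in Theorem 4 and the effect of importance weighting.

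## References

Anonymous. Scalable variational inference for non-linear beta process factor analysis. Manuscript submitted to ICML, n.d.

Biroli, M., Welling, M., and Vitelli, V. Discovering and decoding latent mean-field structure with variational autoencoders. *arXiv:2606.08694*, 2026.

Bloom, B. H. Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7), 1970.

Cremer, C., Li, X., and Duvenaud, D. Inference suboptimality in variational autoencoders. In *ICML*, 2018.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. In *ICLR*, 2019.

Feige, U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, 35(4), 2006.

Gilbert, E. N. A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3), 1952.

Gorle, A. and Weissman, T. Information, estimation, and prediction for discrete memoryless channels via Poissonization. *arXiv:2610.27737*, 2026.

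Hornik, K. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4(2), 1991.

Kingma, D. P. and Welling, M. Auto-encoding variational Bayes. *arXiv:1312.6114*, 2013.

Luby, M. LT codes. In *FOCS*, 2002.

Maddison, C. J., Mnih, A., and Teh, Y. W. The Concrete distribution: A continuous relaxation of discrete random variables. In *ICLR*, 2017.

Mattei, P.-A. and Frellsen, J. Leveraging the exact likelihood of deep latent variable models. In *NeurIPS*, 2018.

Paisley, J. and Carin, L. Nonparametric factor analysis with beta process priors. In *ICML*, 2009.

Polyanskiy, Y., Poor, H. V., and Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5), 2010.

Sakai, Y., Tan, V. Y. F., and Kovačević, M. Second- and third-order asymptotics of the continuous-time Poisson channel. *IEEE Transactions on Information Theory*, 2020.

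Shekhovtsov, A., Schlesinger, D., and Flach, B. VAE approximation error: ELBO and exponential families. In *ICLR*, 2022.

Titsias, M. K. and Lázaro-Gredilla, M. Spike and slab variational inference for multi-task and multiple kernel learning. In *NIPS*, 2011.

Vafaii, H., Galor, D., and Yates, J. L. Poisson variational autoencoder. In *NeurIPS*, 2024.

Vafaii, H. and Yates, J. L. Metabolic cost of information processing in Poisson variational autoencoders. *arXiv:2602.13421*, 2026.

Verdú, S. and Han, T. S. A general formula for channel capacity. *IEEE Transactions on Information Theory*, 40(4), 1994.

# Supplementary Material

Except in the proof of Proposition 3, $D$ is large and $1\le\lambda\le D^2$. We write $N=N(\mathbf y)$ for the number of nonzero coordinates, and $\mathrm{kl}$ for the divergence between Bernoulli laws.

## A. Preliminaries

The function $G$ is nondecreasing, and $G(ch)\ge cG(h)$ for $c\in[0,1]$. For $M\ge1$, taking $m=\max\{\lambda,M\}$ and $t^2=2\log D$ gives

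$$G(h)\le M\log M+h\sqrt{2\log D/M}+1.$$

Apply this with $M=D^{2/3}$ and with $M=\log^{3/2}D$. For $h\le D$, we obtain

$$G(h)\le D^{3/4},\qquad\text{and}\qquad G(h)\ge\log^2D\ \Longrightarrow\ G(h)\le\frac{3h}{\log^{1/4}D}.\tag{4}$$

Since $\kappa(m)\ge m$ for $m\ge e^2\lambda$,

$$\kappa(m)\le2D\ \Longrightarrow\ m\le8D^2.\tag{5}$$

Finally, let $Q\ll P_\rho$ and $m=\mathbb E_QN$. The log-likelihood ratio between $P_{m/K}$ and $P_\rho$ is affine in $N$, so

$$D_{KL}(Q\|P_\rho)=D_{KL}(Q\|P_{m/K})+K\,\mathrm{kl}(m/K\|\rho)\ \ge\ D_{KL}(Q\|P_{m/K})+\kappa(m).\tag{6}$$

The inequality uses $(K-m)\log\frac{K-m}{K-\lambda}\ge\lambda-m$.

## B. Proof of Theorem 2

Put $h=\min\{H(p_*),\log(1/\rho)\}$ and $\iota(\mathbf x)=-\log p_*(\mathbf x)$. Choose $(m,t)$ whose value in (3) is at most $G(h)+1$. Replace $t$ by $\min\{t,\sqrt{2\log D}\}$ and $m$ by $\max\{m,\lambda,\log^{3/2}D\}$. The value increases by at most $o(\log^2D)$, and $m\le8D^2$ by (5). Set

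$$s=t/\sqrt m=o(1),\qquad r=(1-s)m\ge2.$$

Call $\mathbf x$ *frequent* if $p_*(\mathbf x)\ge\rho$ and $\log(1/\rho)\ge\log^2D$. Call every other point in the support *rare*.

**Encoding rare points.** Let $\ell_{\mathbf x}=\frac12D^{-4}\min\{1,Kp_*(\mathbf x)\}$. Pack disjoint open intervals of these lengths into copies of $(0,D^{-4})$, starting a new copy whenever the next interval does not fit. Each abandoned copy is more than half full, and the total length is at most $KD^{-4}/2$. Hence $K$ copies suffice. Let $J_{\mathbf x}$ be the interval of $\mathbf x$, and $k(\mathbf x)$ the index of its copy.

The encoder opens gate $k(\mathbf x)$ with certainty. It centers the corresponding Gaussian at the midpoint of $J_{\mathbf x}$, with standard deviation $\ell_{\mathbf x}/(2D)$. All other variables follow the prior. Since $K\ge1/\rho$, the divergences in (1) total at most

$$\log\frac1\rho+\log\frac{2D}{\ell_{\mathbf x}}\le\max\left\{\log\frac1\rho,\ \iota(\mathbf x)\right\}+O(\log D)\le\iota(\mathbf x)+O(\log^2D).\tag{7}$$

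**Encoding frequent points.** Draw independent uniform subsets $A_{\mathbf x}\subseteq\{1,\dots,K\}$ of sizes

$$n_{\mathbf x}=\left\lfloor K\big(p_*(\mathbf x)/D^2\big)^{1/r}\right\rfloor\ge\lfloor\rho^{-1/2}/D\rfloor\ge D^5.$$

Set $\pi_k=m/n_{\mathbf x}$ on $A_{\mathbf x}$ and $\pi_k=0$ elsewhere. Let $\mathbf z$ follow the prior. Writing $n=n_{\mathbf x}$, the divergence is

$$\begin{aligned}
&m\log\frac{m}{n\rho}+(n-m)\log\left(1-\frac mn\right)-(K-m)\log(1-\rho)\\
&\qquad\le\kappa(m)+m\log\frac Kn+\frac{m^2}{n}+\frac{\lambda\rho}{1-\rho}
\ \le\ \kappa(m)+\frac{\iota(\mathbf x)}{1-s}+O(\log D).
\end{aligned}\tag{8}$$

**Decoding.** The decoder applies the first applicable rule below, breaking ties in a fixed order.

1. If $y_{k(\mathbf x')}\in J_{\mathbf x'}$ for a rare $\mathbf x'$, guess $\mathbf x'$.
2. If $N\ge r$ and $\mathrm{supp}(\mathbf y)\subseteq A_{\mathbf x'}$ for a frequent $\mathbf x'$, guess $\mathbf x'$.
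3. Output the uniform distribution.

After a guess, it outputs the guessed word with each bit flipped independently with probability $1/D$. The loss $-\log p(\mathbf x|\mathbf y)$ is at most $2$ after a correct guess, at most $D$ under rule 3, and always at most $D\log D$.

For rare $\mathbf x$, the designated coordinate misses $J_{\mathbf x}$ with probability at most $D^{-2}$, by Chebyshev's inequality. Some other coordinate falls in $(0,D^{-4})$ with probability at most $\lambda D^{-4}\le D^{-2}$. The expected loss is therefore $O(1)$.

For frequent $\mathbf x$, rule 1 applies with probability at most $mD^{-4}\le8D^{-2}$. For $\mathbf x'\ne\mathbf x$, the set $A_{\mathbf x'}$ is independent of $\mathbf y$. It contains a given set of size at least $r$ with probability at most $(n_{\mathbf x'}/K)^r\le p_*(\mathbf x')D^{-2}$. So rule 2 guesses wrongly with probability at most $D^{-2}$. The binomial Chernoff bound gives $\Pr(N<r)\le e^{-s^2m/2}=e^{-t^2/2}$. Averaged over the subsets, the expected loss is at most $De^{-t^2/2}+O(1)$.

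We have $\mathbb E[\iota(\mathbf x);\ \mathbf x\text{ frequent}]\le h$. By (7) and (8), some choice of the subsets has deficit at most

$$\kappa(m)+\frac{sh}{1-s}+De^{-t^2/2}+O(\log^2D)\le(1+o(1))G(h)+O(\log^2D).\qquad\blacksquare$$

*Realization by networks.* The loss above is bounded, so the objective is continuous in the finitely many encoder parameters. We may therefore move all $\pi_k$ into $(0,1)$. The decoder has bounded logits, and the loss is Lipschitz in them. One-hidden-layer tanh networks are dense in $L^1(\mu)$ for every finite measure $\mu$ (Hornik, 1991, Theorem 1). Approximating first the encoder and then the decoder changes the objective arbitrarily little.

## C. A Lower Bound for Error-Correcting Codes

Let $w=\lfloor D/\log D\rfloor$ and $C=\frac12w\log2$. In this section, $p_*$ is uniform on a code $\mathcal C\subseteq\{0,1\}^D$ of minimum distance at least $2w+1$, and $H=\log|\mathcal C|$.

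**Lemma 7.** *For every decoder there is a measurable map $\hat{\mathbf x}(\mathbf y)\in\mathcal C$ such that $p(\mathcal C\setminus\{\hat{\mathbf x}(\mathbf y)\}\,|\,\mathbf y)\le2^{-w}$.*

*Proof.* Let $\hat{\mathbf x}$ be a codeword nearest to the coordinatewise mode of $p(\cdot|\mathbf y)$, breaking ties in a fixed order. Every other codeword $\mathbf x$ differs from the mode in more than $w$ places. Choose $w$ of these places. Flipping any subset of them does not decrease the probability, so the Hamming ball of radius $w$ around $\mathbf x$ has mass at least $2^wp(\mathbf x|\mathbf y)$. These balls are disjoint. $\blacksquare$

Fix a decoder and a product encoder with finite deficit $\delta$ under (2). Define

$$R_{\mathbf x}=D_{KL}(Q_{\mathbf x}\|P_\rho),\qquad m_{\mathbf x}=\mathbb E_{Q_{\mathbf x}}N,\qquad j_{\mathbf x}=\log\frac{dQ_{\mathbf x}}{dP_{m_{\mathbf x}/K}},$$

$$B_{\mathbf x}=\{\mathbf y:\ j_{\mathbf x}(\mathbf y)\le H-5\log D,\ \ N(\mathbf y)\le D^3\}.$$

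The next lemma removes the decoder from the problem.

**Lemma 8.** $\ \delta+3\ge\mathbb E_{\mathbf x}\max\{R_{\mathbf x}-H,\ C\,Q_{\mathbf x}(B_{\mathbf x})\}$.

*Proof.* Draw $\mathbf x\sim p_*$ and $\mathbf y\sim Q_{\mathbf x}$, and put

$$W=\log\frac{dQ_{\mathbf x}}{dP_\rho}(\mathbf y)-H-\log p(\mathbf x|\mathbf y).$$

Then $\mathbb EW=\delta$. For any event $E\subseteq\mathcal C\times\mathbb R^K$, the quantity $\mathbb E[e^{-W};E]$ is at most the probability of $E$ under the generative model. This gives $\mathbb EW_-\le\mathbb Ee^{-W}\le1$, so $\mathbb EW_+\le\delta+1$. With Lemma 7, it also gives

$$\Pr(\hat{\mathbf x}\ne\mathbf x,\ W\le C)\le e^C2^{-w}=e^{-C}.$$

The conditional law $P_\rho(\cdot|N=i)$ does not depend on $\rho$. Let $\Gamma$ be the sum of these laws over $0\le i\le\min\{K,D^3\}$. It has mass at most $D^3+1$, and $P_{m_{\mathbf x}/K}\le\Gamma$ on $\{N\le D^3\}$ for every $\mathbf x$. Hence

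$$\Pr(\hat{\mathbf x}=\mathbf x,\ \mathbf y\in B_{\mathbf x})\le\frac1{|\mathcal C|}\sum_{\mathbf x\in\mathcal C}e^HD^{-5}\,\Gamma(\hat{\mathbf x}=\mathbf x)\le\frac1D.$$

Adding the two bounds gives $C\Pr(\mathbf y\in B_{\mathbf x},W\le C)\le Ce^{-C}+C/D\le2$.

For each $\mathbf x$, the quantity $\mathbb E_{Q_{\mathbf x}}W_++C\,Q_{\mathbf x}(B_{\mathbf x},W\le C)$ is at least $C\,Q_{\mathbf x}(B_{\mathbf x})$. It is also at least $R_{\mathbf x}-H$, because $p(\mathbf x|\mathbf y)\le1$. Averaging over $\mathbf x$ proves the lemma. $\blacksquare$

To bound $Q_{\mathbf x}(B_{\mathbf x})$ from below without restricting the slabs, we use the following result.

**Feige's inequality** (Feige, 2006, Theorem 1). *If $X_1,\dots,X_n$ are independent and nonnegative, with means at most $\mu>0$, then $\Pr(\sum_kX_k<\sum_k\mathbb EX_k+\mu)\ge1/13$.*

For $\tau\in(0,1)$, call a product law *$\tau$-soft* if its gate probabilities satisfy

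$$\sum_k\pi_k\le\tau K\qquad\text{and}\qquad\sum_{k:\,\pi_k>\tau}\pi_k\le1-\tau.$$

**Lemma 9.** *Let $Q$ be $\tau$-soft, with $m=\sum_k\pi_k>0$ and $R'=D_{KL}(Q\|P_{m/K})<\infty$. Let $j=\log(dQ/dP_{m/K})$. For $s\in[0,1)$, put $u=s^2m/((1-s)(1-\tau))$. Then*

$$Q\Big(j\le(1-s)R'+1+\log(1+m),\ N\le100m\Big)\ge\frac{\tau(1-\tau)}{20}\exp\left(-\frac u2-10\sqrt{\frac u{1-\tau}}\right).$$

*Proof.* We close a few gates, thin the others, and compare the resulting law with $Q$.

*Step 1: truncation.* Write the factors of $Q$ as $(1-\pi_k)\delta_0+\pi_k\nu_k$. Let $\varphi=\mathcal N(0,1)$ and $\rho'=m/K\le\tau$. Softness implies that every $\pi_k<1$. Almost surely under $Q$,

$$j=j_0+\sum_{k:\,y_k\ne0}g_k(y_k),\qquad j_0=\sum_k\log\frac{1-\pi_k}{1-\rho'},\qquad g_k=\log\left(\frac{\pi_k(1-\rho')}{(1-\pi_k)\rho'}\frac{d\nu_k}{d\varphi}\right).$$

Jensen's inequality gives $j_0\le0$. Put $c=\log(1+m)$, $\bar g_k=\max\{g_k,-c\}$ and $e_k=\pi_k\mathbb E_{\nu_k}\bar g_k$, with $e_k=0$ when $\pi_k=0$. Since $\bar g_k-g_k\le e^{-c-g_k}$,

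$$j_0+\sum_ke_k\le R'+e^{-c}\sum_k\frac{(1-\pi_k)\rho'}{1-\rho'}=R'+e^{-c}m\le R'+1.\tag{9}$$

*Step 2: thinning.* Whenever $\pi_k\ge\rho'$, we have $\mathbb E_{\nu_k}g_k\ge0$ and thus $e_k\ge0$. This holds for at least one index, and for every index with $\pi_k>\tau$. Let $k^*$ maximize $e_k$, and set $S=\{k:\pi_k>\tau\}\cup\{k^*\}$. Then

$$\sum_{k\in S}e_k\ge e_{k^*}\ge0,\qquad\prod_{k\in S}(1-\pi_k)\ge\tau(1-\tau).\tag{10}$$

Let $\tilde Q$ close the gates in $S$, multiply the other gate probabilities by $1-s$, and keep the slabs $\nu_k$.

Under $\tilde Q$, the variables $c+\mathbf 1\{y_k\ne0\}\bar g_k(y_k)$ for $k\notin S$ are independent and nonnegative. Their means are $c+(1-s)e_k\le c+(1-s)e_{k^*}$. By Feige's inequality, (9) and (10), with $\tilde Q$-probability at least $1/13$,

$$j\le j_0+(1-s)\Big(\sum_{k\notin S}e_k+e_{k^*}\Big)+c\le sj_0+(1-s)(R'+1)+c\le(1-s)R'+1+c.$$

*Step 3: change of measure.* Write $\log(d\tilde Q/dQ)=U-\sum_{k\in S}\log(1-\pi_k)$, where $U$ is the sum of the independent contributions of the gates outside $S$. Such a gate has $\pi=\pi_k\le\tau$. On $[(1-s)\pi,\pi]$ we have $\xi(1-\xi)\ge(1-s)\pi(1-\tau)$. Under $\tilde Q$, its contribution therefore has mean

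$$\mathrm{kl}((1-s)\pi\|\pi)=\int_{(1-s)\pi}^{\pi}\frac{\xi-(1-s)\pi}{\xi(1-\xi)}\,d\xi\le\frac{s^2\pi}{2(1-s)(1-\tau)},$$

and variance at most

$$(1-s)\pi\left(\int_{(1-s)\pi}^{\pi}\frac{d\xi}{\xi(1-\xi)}\right)^2\le\frac{s^2\pi}{(1-s)(1-\tau)^2}.$$

So $U$ has mean at most $u/2$ and variance at most $u/(1-\tau)$. By Chebyshev's inequality, $U\le u/2+10\sqrt{u/(1-\tau)}$ except with probability $1/100$. By Markov's inequality, $N\le100m$ except with probability $1/100$.

Let $E$ be the intersection of these two events with the event of Step 2. Then $\tilde Q(E)\ge1/13-2/100>1/20$. By (10), $Q(E)\ge\tau(1-\tau)\,\mathbb E_{\tilde Q}[e^{-U};E]$, which gives the claim. $\blacksquare$

**Proposition 10.** *Fix $\tau\in(0,1)$ and $\eta\in(0,1/3)$, and let $D\ge D_0(\tau,\eta)$. Suppose that $G=G(H)\ge\log^2D$, and that $Q_{\mathbf x}$ is $\tau$-soft whenever $R_{\mathbf x}\le H+G$. Then*

$$\delta\ge(1-3\eta)\sqrt{1-\tau}\,G-3.$$

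*Proof.* Put $\omega=\sqrt{1-\tau}$. By Lemma 8, it suffices to show that $C\,Q_{\mathbf x}(B_{\mathbf x})\ge G$ whenever $R_{\mathbf x}-H<(1-3\eta)\omega G$. Fix such an $\mathbf x$ and drop the subscript.

The law $Q$ is $\tau$-soft. By (4), $G=o(H)$ and $H\ge\log^2D$. By (5) and (6), $m\le8D^2$. If $m=0$, then $Q(B)=1$ and $C\ge G$, so assume $m>0$.

Let $R'=D_{KL}(Q\|P_{m/K})$ and $H'=H-8\log D$. Set $s=0$ if $R'\le H'$, and $s=1-H'/R'$ otherwise. Then $(1-s)R'\le H'$. Since $1+\log(1+m)\le3\log D$ and $100m\le D^3$, the event in Lemma 9 is contained in $B$.

Put $\Lambda=\log(D/(\eta G))$, which is at least $\frac14\log D$ by (4). We claim that

$$u/2\le(1-\eta)\Lambda.\tag{11}$$

This is immediate if $s=0$. Otherwise, (6) gives

$$\kappa(m)+sH'\le\kappa(m)+R'-H'\le R-H+8\log D\le(1-2\eta)\omega G.$$

In particular, $s=o(1)$. Take $t=\sqrt u/(1-\eta)$. Using $H/H'=1+o(1)$ and $1-2\eta<(1-\eta)^2$, we get

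$$\kappa(m)+\frac{Ht}{\sqrt m}=\kappa(m)+\frac{sH}{(1-\eta)\omega\sqrt{1-s}}\le(1+o(1))\frac{1-2\eta}{1-\eta}\,G\le(1-\eta)G.$$

The definition (3) now forces $De^{-t^2/2}\ge\eta G$. Thus $t^2/2\le\Lambda$, which proves (11).

Lemma 9 and (11) yield

$$C\,Q(B)\ge\frac{\tau(1-\tau)}{20}\cdot\frac CD\cdot\eta G\cdot\exp\left(\eta\Lambda-\frac{10\sqrt{2\Lambda}}{\omega}\right).$$

Here $C/D$ is of order $1/\log D$, while the exponential is at least $D^{\eta/8}$ for large $D$. Hence $C\,Q(B)\ge G$. $\blacksquare$

## D. Proofs of the Lower Bounds

Greedy selection (Gilbert, 1952) gives a code $\mathcal C_D$ of minimum distance at least $2w+1$ with

$$\log|\mathcal C_D|\ge D\log2-\log\sum_{i\le2w}\binom Di=(1-o(1))D\log2.$$

Let $p_D$ be uniform on $\mathcal C_D$.

**Proof of Theorem 1.** Theorem 2 and the monotonicity of $G$ give the upper bound. It remains to bound $\sup_{p_*}\Delta^+$ from below. We may assume $G(h)\ge2\log^2D$, since otherwise the additive term absorbs $G(h)$. Then $h\ge\log^2D$ and $G(h)=o(h)$, by (4).

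Fix $\tau\in(0,1/8)$, and let $\mathcal C\subseteq\mathcal C_D$ have $\lfloor e^{(1-2\tau)h}\rfloor$ elements. Then

$$H=(1-2\tau-o(1))h,\qquad G(H)\ge(1-2\tau-o(1))G(h)\ge\log^2D.$$

Suppose $R_{\mathbf x}\le H+G(H)$. By (5) and (6), $m_{\mathbf x}\le8D^2$. This is at most $\tau K$, because $K\ge1/\rho\ge e^h$. Moreover, $\mathrm{kl}(\pi\|\rho)\ge\pi(\log(\pi/\rho)-1)$, and every coordinate contributes a nonnegative amount to $R_{\mathbf x}$. Therefore

$$\sum_{k:\,\pi_k>\tau}\pi_k\le\frac{H+G(H)}{h-\log(e/\tau)}=1-2\tau+o(1)\le1-\tau.$$

So $Q_{\mathbf x}$ is $\tau$-soft, and Proposition 10 gives

$$\Delta^+(p_*)\ge(1-3\eta)\sqrt{1-\tau}\,(1-2\tau-o(1))\,G(h)-3.$$

Since $\eta$ and $\tau$ are arbitrarily small, the theorem follows. $\blacksquare$

**Proof of Theorem 4.** We may assume $G(D\log2)\ge2\log^2D$. Every product law with all $\pi_k\le\tau$ is $\tau$-soft. Also, $G(\log|\mathcal C_D|)\ge(1-o(1))G(D\log2)$. Apply Proposition 10 to $\mathcal C_D$, with $\eta$ arbitrarily small. The constant in the additive term does not depend on $\tau$. $\blacksquare$

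**Proof of Corollary 5.** Fix a Poisson VAE with finite deficit, and discard units with $r_i=0$. For large $K$, set $\rho=\lambda/K$ and form disjoint groups of $K_i=\lfloor Kr_i/\lambda\rfloor$ gates. Give each gate in group $i$ probability $q_i(\mathbf x)/K_i$. Let the leftover gates and all slabs follow the prior. Apply the Poisson decoder to the numbers of active gates in the groups.

As $K\to\infty$, the divergence of group $i$ tends to $q_i\log(q_i/r_i)-q_i+r_i$. Its binomial count probabilities converge to the $\mathrm{Pois}(q_i)$ probabilities and are at most $e^{q_i}$ times them. The reconstruction losses therefore converge by dominated convergence, and so the deficits converge to that of the Poisson VAE.

For each fixed $\tau$, these encoders eventually satisfy $\pi_k\le\tau$. Theorem 4 is uniform in $K$, so its bound passes to the limit. Finally, $\tau$ is arbitrarily small. $\blacksquare$

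## E. Remaining Proofs

**Proof of Proposition 3.** List the support as $\mathbf x^{(1)},\dots,\mathbf x^{(n)}$. Let $\mathbf z$ follow the prior, set $\pi_k=\rho$ for $k>1$, and set $\pi_1(\mathbf x^{(i)})=e^{-iT}$. As $T\to\infty$, the total divergence tends to $-\log(1-\rho)$.

The decoder receives $y_1=e^{-iT}z_1$. Rounding $-T^{-1}\log|y_1|$ recovers $i$ with probability tending to one. Let the decoder output the corresponding word, with each bit flipped independently with probability $\varepsilon$. The expected objective tends to $\log(1-\rho)+D\log(1-\varepsilon)$. Now let $\varepsilon\to0$. $\blacksquare$

**Proof of Proposition 6.** (*i*) Put $A=h\sqrt{(2-4\alpha/3)\log D}$ and $B=(2\alpha/3)\log D$. Then

$$\min_{m>0}\left(Bm+\frac A{\sqrt m}\right)=3\left(\frac{A^2B}4\right)^{1/3}=(3\alpha(3-2\alpha))^{1/3}(h\log D)^{2/3}=:F.$$

The minimum is attained at $m=(A/(2B))^{2/3}=D^{2\alpha/3+o(1)}$, where $\kappa(m)\sim Bm$. Using this $m$ and $t^2=2\log(Dh^{-2/3})$ in (3) gives $G(h)\le(1+o(1))F$.

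Conversely, take any pair whose value in (3) is at most $2F=D^{2\alpha/3+o(1)}$. The third term forces $ht\ge(1-o(1))A$. The second then forces $m\ge D^{2\alpha/3-o(1)}$, so $\kappa(m)\ge(1-o(1))Bm$. The value is thus at least $(1-o(1))F$.

(*ii*) Let $F=D\log2\sqrt{(\log\lambda)/\lambda}$. Taking $m=\lambda$ and $t^2=\log\lambda$ gives value $(1+o(1))F$.

Conversely, $F=o(\lambda)$ because $\beta>2/3$. A pair of value at most $2F$ therefore has $\kappa(m)=o(\lambda)$, so $m\sim\lambda$. It also has $t^2\ge2\log(D/(2F))=(1-o(1))\log\lambda$. Its second term alone is then at least $(1-o(1))F$. $\blacksquare$
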